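# Pure Adaptive Search with One Sample for All Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search can be run on a single sequence of independent uniform points in a convex body, by always moving to the next point of the sequence that improves the objective. For a Lipschitz objective fixed in advance, the expected number of iterations needed for error $\varepsilon$ is at most linear in the dimension $n$ and in $\ln(1/\varepsilon)$. We ask what happens when the objective may depend on the sequence. For general Lipschitz objectives the number can grow like $\varepsilon^{-n}$. We show that, with high probability, it is at most $2^n\,\mathrm{poly}(n)\ln(1/\varepsilon)$ for small $\varepsilon$, *simultaneously* for all quasiconvex objectives with a given Lipschitz constant. With constant probability, some convex objective attains this bound up to a factor polynomial in $n$.

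**Key Words:** Random search, records, common random numbers, random polytopes.

## 1 Introduction

In this paper, we analyze pure adaptive search when one random sample has to serve every objective function. The algorithm was introduced for convex programs in [13]. Zabinsky and Smith [15] identified its values with the record values of a sequence of independent uniform points, and deduced an iteration bound for Lipschitz programs that is linear in the dimension. Their identification also runs the algorithm for all objectives on the same points. Their bound, however, treats one objective at a time. It does not apply when the objective depends on the points, as it may when a seed is published, or is reused for a subproblem built from earlier results.

We determine the worst case over convex objectives, up to a factor polynomial in the dimension $n$. Suppose the feasible region is a convex body of diameter $d$ containing the unit ball, the Lipschitz constant is at most $2d$, and the error is $\varepsilon\le 1/d$. Then, with probability at least $1/2$, the largest number of iterations taken by any convex objective lies between
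$$c\,\sqrt n\,2^n\ln(1/\varepsilon)\qquad\text{and}\qquad C\,n^{13}\,2^n\ln(1/\varepsilon),$$
where $c$ and $C$ are absolute constants. Thus convexity preserves the logarithmic dependence on accuracy, but the dependence on dimension becomes exponential, with base exactly 2.

The case $n=1$ is known in another form. The records of a quasiconvex function lie along one branch of the binary search tree built from the sample, and every branch occurs. Devroye [4] showed that the height of this tree is about $4.311\ln T$ for $T$ points. We know of no treatment for $n\ge2$. The convex records of [7], which are points outside the hull of their predecessors, are a different notion. Closer in method is the study of empty convex sets in random samples [1,2]. The standard tools for such sets, John's ellipsoid [9] and $\varepsilon$-nets [8], give a bound of order $n^{O(n)}\ln^2(1/\varepsilon)$ for our problem. We remove the second logarithm and find the correct exponential rate.

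Our upper bound uses an extremal property of the ball that goes back to Macbeath [10], in the form proved by Paouris and Pivovarov [11,12]. It also uses the entropy argument by which conditioning makes exchangeable variables nearly independent [6,14]. Our lower bound rests on the balls of half radius used by Elekes [5]; see also Bárány and Füredi [3].

## 2 Pure Adaptive Search on a Common Sample

Consider the program
$$(P)\qquad \min_{x\in S} f(x),$$
where $S\subset\mathbf R^n$ is a convex body (compact, convex, with nonempty interior) of diameter $d$, and $f$ is continuous. Write $y_*$ for the optimal value, $\nu$ for Lebesgue measure, and $U$ for the closed unit ball centered at the origin. Let
$$S_f(y)=\{x\in S: f(x)\le y\},\qquad p_f(y)=\nu(S_f(y))/\nu(S).$$
The function $f$ is *quasiconvex* if every $S_f(y)$ is convex.

Let $X_1,X_2,\ldots$ be independent and uniform on $S$. This one sample is used for every $f$.

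**Pure Adaptive Search (PAS) on the sample**

**Step 0.** Set $k=1$, $R(1)=1$ and $W_1=f(X_1)$.

**Step 1.** Let $R(k+1)$ be the first $t>R(k)$ with $f(X_t)<W_k$.

**Step 2.** Set $W_{k+1}=f(X_{R(k+1)})$, increase $k$ by one, and go to Step 1.

The points $X_{R(k)}$ are the *records* of $f$. Let $N_f^*(y)$ be the least $k$ with $W_k\le y$, or $\infty$ if there is none. If $f$ is fixed in advance and has no flat spots, then by [15],
$$E(N_f^*(y))=1+\ln(1/p_f(y)). \tag{1}$$
It is also shown in [15] that if $f$ has Lipschitz constant $k_f$, then
$$p_f(y_*+\varepsilon)\ge(\varepsilon/k_fd)^n\qquad\text{for }0<\varepsilon\le k_fd. \tag{2}$$
Inequality (2) is deterministic, so it remains valid when $f$ depends on the sample. Our task is to replace (1).

The letters $c,C,C_1,C_2,\ldots$ denote positive absolute constants, and $C$ may change from line to line. A statement holds "with probability at least $a$" if it holds throughout some event of probability at least $a$.

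## 3 A Comparison with Pure Random Search

Pure random search examines every point of the sample. For a fixed objective, (2) shows that it needs at most $(k_fd/\varepsilon)^n$ points on average. Our first result says that PAS can need the same power of $1/\varepsilon$ once a general Lipschitz objective may depend on the sample.

**Theorem 3.1** *Let $S\supseteq U$ and $0<\varepsilon<1/2$. For every sequence of distinct points of $S$, there is an $f$ with Lipschitz constant at most 2 and no flat spots such that*
$$N_f^*(y_*+\varepsilon)\ge(2\varepsilon)^{-n}.$$

**Proof:** Let $T$ be the largest integer less than $(2\varepsilon)^{-n}$. By comparison of volumes, some $a\in U$ is at distance at least $2\varepsilon$ from each of $X_1,\ldots,X_T$. Choose a nonconstant polynomial $g$ with $g(X_1)>\cdots>g(X_T)$, and put
$$f(x)=\min\{\|x-a\|,2\varepsilon\}+\eta g(x).$$
For small $\eta>0$, this function has Lipschitz constant at most 2 and a nonzero gradient almost everywhere. Also $y_*\le f(a)<\varepsilon/2$, while $f(X_t)=2\varepsilon+\eta g(X_t)>3\varepsilon/2$ for $t\le T$. The first $T$ points are therefore records with values above $y_*+\varepsilon$. Hence $N_f^*(y_*+\varepsilon)\ge T+1$. ∎

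## 4 The Accumulation of Improvements

We now bound the number of records of a quasiconvex objective. The quantities involved are affine invariant, so in this section and its proofs we take $\nu(S)=1$.

**Definition** For $i\ge0$, the $i$th *window* is $I_i=\{2^i+1,\ldots,2^{i+1}\}$. The *weight* of a compact convex set $K\subseteq S$ in this window is
$$w_i(K)=\max\bigl\{\,|\{t\in I_i:X_t\in K\}|,\ 2^i\nu(K)\bigr\}.$$
A *chain of length $J$* is a sequence of compact convex sets $S\supseteq K_0\supseteq\cdots\supseteq K_{J-1}$ such that $K_i$ contains none of $X_1,\ldots,X_{2^i}$.

Level sets of a quasiconvex objective form a chain whose total weight bounds the number of records. We must show that no chain has large total weight. The first step is to find a large polytope with few vertices inside any set of large volume.

**Lemma 4.1** *There is an integer $m_0$ with $8\le m_0\le Cn^32^{n/2}$ and the following property. If $m_0$ independent points in $\mathbf R^n$ have a common density bounded by $1/V$, then with probability at least $3/4$ their convex hull has volume at least $2^{-n/2}V$.*

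**Proof:** See Appendix. ∎

This lemma explains the base 2. Up to polynomial factors, the polytope takes $2^{n/2}$ bits to describe and fills a fraction $2^{-n/2}$ of the set. A union bound therefore succeeds once the set is expected to hold about $2^n$ sample points.

A convex set chosen after the sample can hold many more points than its volume suggests. The next lemma lets us find a large polytope in such a set as well.

**Lemma 4.2** *Let $H\ge1$, let*
$$m=\lceil2(H+4)\rceil m_0,\qquad \alpha=\frac{2^{-n/2}e^{-H-4}}{H+4},$$
*and let $q\ge16(H+2)^3m^2$ be an integer. Call a $q$-tuple of points in a convex body $B$ thin if any $m$ of its points have a convex hull of volume less than $\alpha\nu(B)$. Then $q$ independent uniform points of $B$ form a thin tuple with probability less than $e^{-Hq}$.*

**Proof:** See Appendix. ∎

From now on we fix
$$\Lambda=(2n)^n,\qquad H=2+\ln(2\Lambda),\qquad \theta=2\Lambda\alpha=\frac{2^{-n/2}e^{-6}}{H+4},$$
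with $m$ and $\alpha$ as in Lemma 4.2. The two lemmas together control one window.

**Lemma 4.3** *There is a number $q_0$ with $32/\theta\le q_0\le Cn^{12}2^n$ and the following property. Let $i\ge1$, let $q\ge q_0$ be an integer, and let $B$ be a fixed ellipsoid with $\nu(B)\le2\Lambda q\,2^{-i}$. Then there is an event $F(i,q,B)$, determined by the points of windows $i-1$ and $i$, such that*
$$P(F(i,q,B))\le e^{-\theta q/16}.$$
*Outside this event, every compact convex $K\subseteq B\cap S$ containing no point of window $i-1$ has $w_i(K)<q$.*

**Proof:** See Appendix. ∎

A separate union bound over all ellipsoids in each window would cost a second logarithm. Since the sets of a chain are nested, each ellipsoid can instead be selected from a bounded list determined by the previous one.

**Lemma 4.4** *For each $J\ge1$ there is a nonrandom family $\mathcal B_J$ of at most $e^{C_1n^4J}$ sequences $(B_0,\ldots,B_J)$ of ellipsoids, with $\nu(B_j)\le\Lambda2^{-j}$, that has the following property. Whenever $S=L_0\supseteq\cdots\supseteq L_J$ are convex bodies with $\nu(L_j)=2^{-j}$, some sequence in $\mathcal B_J$ satisfies $L_j\subseteq B_j$ for all $j$.*

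**Proof:** See Appendix. ∎

**Theorem 4.5** *Let $A=C_2n^{12}2^n$, with $C_2$ sufficiently large, and let $s\ge0$. With probability at least $1-e^{-s}$, every chain of every length $J\ge1$ satisfies*
$$\sum_{i=0}^{J-1}w_i(K_i)\le A(J+s).$$

**Proof:** Take a chain of length $J$. Empty sets have weight zero, so we discard them and suppose that some set remains. Put $S$ before the first set, and a single point of the last set after it. Between consecutive sets $K'\subseteq K$, insert all the sets $(1-u)K'+uK$ with $0\le u\le1$. The resulting family is totally ordered by inclusion, and its volumes take every value in $[0,1]$. Select members $L_0=S,L_1,\ldots,L_J$ with $\nu(L_j)=2^{-j}$, and let $(B_j)$ be given by Lemma 4.4.

Call $i$ *heavy* if $w_i(K_i)\ge2q_0$. Since $w_0\le1$, a heavy index is at least 1. For heavy $i$, let $q_i\ge q_0$ be the largest power of two not exceeding $w_i(K_i)$, and put
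$$j(i)=\max\{0,\ i-1-\log_2q_i\}.$$
If $j(i)>0$, then $\nu(K_i)<2q_i2^{-i}=\nu(L_{j(i)})$, and so $K_i\subseteq L_{j(i)}$. If $j(i)=0$, this inclusion is trivial. In both cases
$$K_i\subseteq B_{j(i)},\qquad \nu(B_{j(i)})\le2\Lambda q_i2^{-i}.$$
Hence $F(i,q_i,B_{j(i)})$ occurs for every heavy $i$.

Suppose that the total weight exceeds $2q_0J+4x$. Then the $q_i$ for the heavy indices of one parity sum to more than $x$. Fix the sequence $(B_j)$, the parity, the heavy indices of that parity, and their values $q_i$. The corresponding events involve disjoint windows, so they are independent. They all occur with probability at most
$$\prod_i e^{-\theta q_i/16}\le e^{-\theta x/32}\prod_ie^{-\theta q_i/32}.$$
Because $\theta q_0\ge32$, the sum of $e^{-\theta q/32}$ over powers of two $q\ge q_0$ is less than 1. Summing over all the choices, we find that no chain of length $J$ has total weight above $2q_0J+4x$, outside an event of probability at most
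$$2\cdot2^Je^{C_1n^4J}e^{-\theta x/32}.$$

Take $x=(32/\theta)(C_1n^4J+3J+s)$. These probabilities then sum over $J\ge1$ to less than $e^{-s}$. Since $1/\theta\le Cn^22^{n/2}$, we have $2q_0J+4x\le A(J+s)$. ∎

## 5 Performance Bounds

We can now replace (1) by a bound that holds for all quasiconvex objectives at once.

**Theorem 5.1** *Let $S$ be any convex body in $\mathbf R^n$, and let $s\ge0$. With probability at least $1-e^{-s}$,*
$$N_f^*(y)\le Cn^{12}2^n\bigl(n+\ln(1/p_f(y))+s\bigr)$$
*for all continuous quasiconvex $f$ and all $y>y_*$.*

**Proof:** Normalize $\nu(S)=1$ and work on the event of Theorem 4.5. Fix $f$ and $y$, and let $p=p_f(y)$, which is positive by continuity.

Suppose that $S_f(y)$ contains none of $X_1,\ldots,X_{2^J}$. Then $K_0=\cdots=K_J=S_f(y)$ is a chain, so
$$2^Jp\le A(J+1+s)\le2A(1+s)2^{J/2}.$$
This inequality fails for
$$J=\lfloor2\log_2(2A(1+s)/p)\rfloor+1\le C(n+\ln(1/p)+s).$$
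For this $J$, the level $y$ is therefore reached by epoch $2^J$.

Now let $K_i=S_f(y_i)$, where $y_i$ is the value of the first record after epoch $2^i$. If there is no such record, let $K_i$ be empty. These sets form a chain, and $K_i$ contains every record of window $i$. Therefore
$$N_f^*(y)\le1+\sum_{i=0}^{J-1}w_i(K_i)\le1+A(J+s).\qquad∎$$

The factor $2^n$ is necessary, even for the maximum of a convex quadratic and finitely many affine functions.

**Theorem 5.2** *Let $S\supseteq U$ be a convex body of diameter $d$, and let $0<\varepsilon<1$. With probability at least $2/3$, there is a convex $f$ with a unique minimizer, $y_*=0$, and Lipschitz constant at most $2d$, such that*
$$N_f^*(\varepsilon)\ge10^{-4}\sqrt n\,2^n\ln(1/\varepsilon).$$

**Proof:** See Appendix. ∎

Combining the two bounds gives our main result.

**Theorem 5.3** *Let $S\supseteq U$ be a convex body in $\mathbf R^n$ of diameter $d$, and let $0<\varepsilon\le1/d$. With probability at least $1/2$,*
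$$c\,\sqrt n\,2^n\ln(1/\varepsilon)\ \le\ \sup_fN_f^*(y_*+\varepsilon)\ \le\ C\,n^{13}\,2^n\ln(1/\varepsilon),$$
*where the supremum is over all convex $f$ with Lipschitz constant at most $2d$. The same holds with quasiconvex in place of convex.*

**Proof:** Since $2\le d\le1/\varepsilon$, inequality (2) gives
$$\ln(1/p_f(y_*+\varepsilon))\le n\ln(2d^2/\varepsilon)\le4n\ln(1/\varepsilon).$$
Apply Theorem 5.1 with $s=2$, and Theorem 5.2. The two exceptional probabilities sum to at most $e^{-2}+1/3<1/2$. ∎

Theorem 5.1 shows in particular that PAS has a deterministic counterpart. For each convex body there is one list of points on which every Lipschitz quasiconvex program is solved in $O_n(1+\ln(k_fd/\varepsilon))$ iterations, for all $0<\varepsilon\le k_fd$. By Theorem 3.1, no list of distinct points does this for all Lipschitz programs. As in [15], these bounds count improving iterations, and not the work of finding the next improving point.

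Two questions remain. We have not determined the power of $n$ that multiplies $2^n$. Also, Theorem 5.2 concerns random lists only. We do not know whether a carefully designed list can make the number of iterations polynomial in $n$ and $\ln(k_fd/\varepsilon)$ for all convex programs.

## References

[1] M. Balko, M. Scheucher and P. Valtr, "Holes and islands in random point sets," *Random Structures and Algorithms 60* (2022) 308-326.

[2] J. Balogh, H. González-Aguilar and G. Salazar, "Large convex holes in random point sets," *Computational Geometry 46* (2013) 725-733.

[3] I. Bárány and Z. Füredi, "On the shape of the convex hull of random points," *Probability Theory and Related Fields 77* (1988) 231-240.

[4] L. Devroye, "A note on the height of binary search trees," *Journal of the ACM 33* (1986) 489-498.

[5] G. Elekes, "A geometric inequality and the complexity of computing volume," *Discrete and Computational Geometry 1* (1986) 289-292.

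[6] L. Gavalakis and I. Kontoyiannis, "An information-theoretic proof of a finite de Finetti theorem," *Electronic Communications in Probability 26* (2021).

[7] C. Godrèche and J.-M. Luck, "On sequences of convex records in the plane," arXiv:2404.17309 (2024).

[8] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete and Computational Geometry 2* (1987) 127-151.

[9] F. John, "Extremum problems with inequalities as subsidiary conditions," in: *Studies and Essays Presented to R. Courant* (Interscience, New York, 1948) pp. 187-204.

[10] A.M. Macbeath, "An extremal property of the hypersphere," *Proceedings of the Cambridge Philosophical Society 47* (1951) 245-247.

[11] G. Paouris and P. Pivovarov, "Small-ball probabilities for the volume of random convex sets," *Discrete and Computational Geometry 49* (2013) 601-646.

[12] G. Paouris and P. Pivovarov, "Randomized isoperimetric inequalities," in: *Convexity and Concentration* (Springer, New York, 2017) pp. 391-425.

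[13] N.R. Patel, R.L. Smith and Z.B. Zabinsky, "Pure adaptive search in Monte Carlo optimization," *Mathematical Programming 43* (1988) 317-328.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in: *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012) pp. 373-387.

[15] Z.B. Zabinsky and R.L. Smith, "Pure adaptive search in global optimization," Technical Report 89-22 (University of Michigan, 1989); *Mathematical Programming 53* (1992) 323-338.

## Appendix

We use three published results.

**(a)** [9] Every convex body $K\subset\mathbf R^n$ satisfies $a+MU\subseteq K\subseteq a+nMU$ for some point $a$ and some positive definite matrix $M$.

If in addition $K\subseteq U$, then the eigenvalues of $M$ are at most 1 and their product is at least $n^{-n}\nu(K)/\nu(U)$. Hence
$$\text{every eigenvalue of }M\text{ is at least }n^{-n}\nu(K)/\nu(U). \tag{3}$$

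**(b)** [8] For any distribution on $\mathbf R^n$ and $0<\eta<1$, a sample of at least $C(n/\eta)\ln(2n/\eta)$ independent points meets every closed halfspace of probability at least $\eta$, with probability at least $3/4$.

**(c)** [11,12] The volume of the convex hull of independent points with densities bounded by $1/V$ is stochastically at least that of the same number of independent uniform points in a Euclidean ball of volume $V$.

### Proof of Lemma 4.1

By (c) and scaling, we may suppose that the points are uniform in $U$. A closed halfspace meeting $2^{-1/2}U$ contains a cone inside $U$ with base radius $2^{-1/2}$ and height $1-2^{-1/2}$. The volume of $U$ is at most twice that of the unit ball of $\mathbf R^{n-1}$. The halfspace therefore has probability at least
$$\frac{2^{-(n-1)/2}(1-2^{-1/2})}{2n}\ge\frac{2^{-n/2}}{5n}.$$
By (b), a sample of $m_0=\lceil Cn^32^{n/2}\rceil$ points meets all these halfspaces with probability at least $3/4$. By separation, its convex hull then contains $2^{-1/2}U$. ∎

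### Proof of Lemma 4.2

Let $\lambda$ be the uniform distribution on $B$, and suppose that the thin tuples have $\lambda^q$-measure at least $e^{-Hq}$. Let $(\xi_1,\ldots,\xi_q)$ be uniform on the set of thin tuples. This vector is exchangeable, and its relative entropy with respect to $\lambda^q$ is at most $Hq$.

We first find a block of $m$ coordinates that is nearly independent after conditioning. Write $D(\cdot\|\cdot)$ for relative entropy, and put
$$D_k=E\,D\bigl(\mathrm{law}(\xi_{k+1}\mid\xi_1,\ldots,\xi_k)\,\big\|\,\lambda\bigr),\qquad 0\le k<q.$$
Exchangeability and convexity of relative entropy give $0\le D_0\le D_1\le\cdots$. The chain rule gives $\sum_kD_k\le Hq$. Let
$$b=\left\lfloor\frac q{(H+1)m}\right\rfloor\ge\frac q{2(H+1)m}.$$
Then $D_{bm}\le Hq/(q-bm)\le H+1$. Hence some $k\in\{0,m,\ldots,(b-1)m\}$ satisfies
$$D_k\le H+1,\qquad D_{k+m}-D_k\le(H+1)/b.$$

Given $Z=(\xi_1,\ldots,\xi_k)$, let $\pi_Z$ be the conditional law of $(\xi_{k+1},\ldots,\xi_{k+m})$. Its $m$ marginals are equal, say to $\rho_Z$. By the chain rule,
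$$E\,D(\pi_Z\|\rho_Z^m)=\sum_{l=0}^{m-1}(D_{k+l}-D_k)\le\frac{2(H+1)^2m^2}q\le\frac1{8(H+2)}.$$
The nonnegative variable $D(\rho_Z\|\lambda)+8(H+2)D(\pi_Z\|\rho_Z^m)$ thus has mean at most $H+2$. We may therefore fix a value of $Z$ whose conditional laws $\pi$ and $\rho$ satisfy
$$D(\rho\|\lambda)\le H+2,\qquad D(\pi\|\rho^m)\le1/8,$$
and for which $\pi$ is concentrated on $m$-tuples with hull volume less than $\alpha\nu(B)$.

We next show that independent points from $\rho$ often have a larger hull. Let $G$ be the set where $d\rho/d\lambda\le e^{H+4}$. Since $u\ln u\ge-1$,
$$(H+4)(1-\rho(G))-1\le H+2,$$
and so $\rho(G)\ge1/(H+4)$. Conditioned on $G$, the law $\rho$ has Lebesgue density at most $(H+4)e^{H+4}/\nu(B)$.

Among $m$ independent points from $\rho$, the number in $G$ is binomial with mean at least $2m_0\ge16$. By Chebyshev's inequality it is at least $m_0$ with probability at least $3/4$. Lemma 4.1 now shows that, under $\rho^m$, the hull has volume at least $\alpha\nu(B)$ with probability at least $9/16$.

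Under $\pi$ this event has probability zero. But Pinsker's inequality bounds the difference between the two probabilities by $\sqrt{D(\pi\|\rho^m)/2}\le1/4$. This is a contradiction. ∎

### Proof of Lemma 4.3

We have $H\le Cn^{6/5}$, $m\le CHn^32^{n/2}$ and $1/\theta\le CH2^{n/2}$. Thus, for any given absolute constant $C_3\ge1$, we can choose $q_0\le Cn^{12}2^n$ with
$$q_0\ge16(H+2)^3m^2,\qquad \theta q_0\ge8C_3nHm\ge32. \tag{4}$$
The value of $C_3$ is fixed below. Write $t=2^i$, and enlarge $B$ so that $\nu(B)=2\Lambda q/t$. Then $\alpha\nu(B)=\theta q/t$.

Let $F_1$ be the event that some $q$ points of window $i$ form a thin tuple in $B$. The sample points have density at most 1, so Lemma 4.2 gives
$$P(F_1)\le\binom tq\nu(B)^qe^{-Hq}\le(2e\Lambda e^{-H})^q=e^{-q}.$$

To define the second event, measure distances in affine coordinates in which $B$ is the unit ball, keeping the measure $\nu$ unchanged. Put $\delta=\alpha n^{-n}$, and fix a $\delta/(4n)$-net of $B$ with at most $(12n/\delta)^n$ points. Since $\ln(12n/\delta)\le C_3H$ for an absolute constant $C_3$, there are at most $e^{C_3nHm}$ polytopes spanned by $m$ or fewer net points.

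Let $F_2$ be the event that one of these polytopes lies in $S$, has volume at least $\theta q/(2t)$, and contains none of the $t/2$ points of window $i-1$. By (4),
$$P(F_2)\le e^{C_3nHm-\theta q/4}\le e^{-\theta q/8}.$$
Set $F(i,q,B)=F_1\cup F_2$. Its probability is at most $2e^{-\theta q/8}\le e^{-\theta q/16}$.

Now suppose that $F_1$ fails, and that a compact convex $K\subseteq B\cap S$ contains no point of window $i-1$ and has $w_i(K)\ge q$. We show that $F_2$ occurs.

The set $K$ contains a polytope $Q$ with at most $m$ vertices and $\nu(Q)\ge\theta q/t$. If $K$ contains $q$ points of window $i$, this holds because they do not form a thin tuple. Otherwise $\nu(K)\ge q/t$, and it follows from Lemma 4.1 applied to uniform points in $K$.

By (3), $Q$ contains a ball of radius $\delta$, with center $a$, say. Contract $Q$ toward $a$ by the factor $1-1/(4n)$, move each vertex to a nearest net point, and let $Q'$ be the hull of the resulting points. Moving the vertices changes the support function by at most $\delta/(4n)$ on unit vectors, where the support function of $Q-a$ is at least $\delta$. Therefore
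$$\Bigl(1-\frac1{2n}\Bigr)(Q-a)\subseteq Q'-a\subseteq Q-a.$$
It follows that $Q'\subseteq K$ and $\nu(Q')\ge\nu(Q)/2\ge\theta q/(2t)$. Hence $F_2$ occurs. ∎

### Proof of Lemma 4.4

We attach to each ellipsoid $B$ a list of at most $e^{C_1n^4}$ ellipsoids with the following property. Every convex body $L\subseteq B$ with $\nu(L)\ge\nu(B)/(2\Lambda)$ lies in a listed ellipsoid of volume at most $\Lambda\nu(L)$.

By an affine change of coordinates, take $B=U$. Let $a+MU\subseteq L\subseteq a+nMU$ as in (a). By (3), the eigenvalues of $M$ lie between $\delta=n^{-n}/(2\Lambda)$ and 1. Round the entries of $a$ and $M$ to the nearest multiples of $\delta/(4n)$, obtaining $a'$ and $M'$. The entries of $a$ and $M$ lie in $[-1,1]$, so the number of possible results is at most
$$(11n/\delta)^{n^2+n}\le e^{C_1n^4}.$$
We have $\|a-a'\|\le\delta/8$ and, in operator norm, $\|M-M'\|\le\delta/8$. Consequently
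$$a-a'\in\tfrac18MU,\qquad \tfrac78MU\subseteq M'U\subseteq\tfrac98MU.$$
The ellipsoid $a'+(9n/7)M'U$ therefore contains $L$, and its volume is at most $(81n/56)^n\nu(MU)\le\Lambda\nu(L)$. These ellipsoids form the list.

By (a), fix an ellipsoid $B_0\supseteq S$ with $\nu(B_0)\le\Lambda$. Let $\mathcal B_J$ consist of the sequences starting at $B_0$ in which each $B_{j+1}$ is on the list of $B_j$ and has volume at most $\Lambda2^{-j-1}$. If $L_j\subseteq B_j$, then $L_{j+1}\subseteq B_j$ and $\nu(L_{j+1})\ge\nu(B_j)/(2\Lambda)$. Hence a suitable $B_{j+1}$ exists, and the lemma follows by induction. ∎

### Proof of Theorem 5.2

The objective we construct satisfies $f(x)\ge\|x\|^2$, and the records we count have values less than 1. Sample points outside $U$ therefore play no part. We delete them and renumber, so that $X_1,X_2,\ldots$ are independent and uniform on $U$. Put
$$v=\frac{2^n}{144\sqrt n},\qquad r_t=\Bigl(\frac v{v+t}\Bigr)^{1/n},$$
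and let $T\ge0$ be the largest integer with $r_T^2>\varepsilon$.

Call $t\in\{1,\ldots,T\}$ a *candidate* if $\|X_t\|\le r_t$. Since $v+T+1\ge v\varepsilon^{-n/2}$, the expected number $\mu$ of candidates satisfies
$$\mu=\sum_{t=1}^T\frac v{v+t}\ge v\ln\frac{v+T+1}{v+1}\ge\frac{vn}2\ln(1/\varepsilon)-1. \tag{5}$$
If $\mu<32$, then (5) shows that the asserted lower bound is less than 1, and $f(x)=\|x\|^2$ suffices. Suppose then that $\mu\ge32$.

For each candidate $u$, define
$$g_u(x)=r_u^2\left(\frac{2\langle x,X_u\rangle}{\|X_u\|^2}-1\right),$$
and let $f(x)$ be the maximum of $\|x\|^2$ and all the $g_u(x)$. This function is convex, and its unique minimizer is the origin, where its value is 0. Since $g_u(X_u)=r_u^2$,
$$f(X_t)\ge r_t^2>\varepsilon\qquad\text{for all }t\le T.$$

Call a candidate $t$ *spoiled* if $g_u(X_t)>r_t^2$ for some other candidate $u$. An unspoiled candidate has $f(X_t)=r_t^2$. Because $r_t$ is strictly decreasing, it is a record, and it precedes the first point of value at most $\varepsilon$.

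We bound the probability that a candidate is spoiled. Condition on $X_t$, with $\|X_t\|\le r_t$. The inequality $g_u(X_t)>r_t^2$ is equivalent to
$$\|X_u-z\|<\|z\|,\qquad\text{where } z=\frac{r_u^2}{r_u^2+r_t^2}X_t.$$
Its probability is at most
$$\|z\|^n\le\left(\frac{r_tr_u^2}{r_u^2+r_t^2}\right)^n=\frac{2^{-n}v}{v+u}\,\cosh^{-n}\Bigl(\frac1n\ln\frac{v+u}{v+t}\Bigr).$$
The middle expression increases with $r_u$, so it decreases with $u$, and its sum over $u\ge1$ is bounded by the corresponding integral. Using $\cosh^n x\ge1+nx^2/2$, we find that $t$ is spoiled with conditional probability at most
$$2^{-n}vn\int_{-\infty}^\infty\cosh^{-n}x\,dx\le2^{-n}v\,\pi\sqrt{2n}=\frac{\pi\sqrt2}{144}<\frac1{32}.$$

We now exclude three events.

1. There are more than $\mu/4$ spoiled candidates. By Markov's inequality this has probability at most $1/8$.
2. There are fewer than $\mu/2$ candidates. By Chebyshev's inequality this has probability at most $4/\mu\le1/8$.
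3. Some $u$ has $\|X_u\|<r_u^2/2$. This has probability at most $2^{-n}\sum_{u\ge1}v^2/(v+u)^2\le2^{-n}v\le1/144$.

With probability greater than $2/3$, none of them occurs. Each $g_u$ then has Lipschitz constant $2r_u^2/\|X_u\|\le4\le2d$. The function $\|x\|^2$ has Lipschitz constant at most $2d$ on $S$, so $f$ does too. Finally, at least $\mu/4$ candidates are unspoiled, and (5) gives
$$N_f^*(\varepsilon)\ge1+\frac\mu4\ge\frac{vn}8\ln(1/\varepsilon)\ge10^{-4}\sqrt n\,2^n\ln(1/\varepsilon).\qquad∎$$
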